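# Sharp Hölder Exponents in the Stability of Stochastic Quasi-Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic quasi-variational inequality problem (SQVIP) on a compact convex set, with a convex stochastic cone constraint satisfying Slater's condition. Zhang, Xu and Zhang showed that metric regularity of the natural map makes the solution set Hölder stable under changes of the probability measure and of a parameter, with exponent at best $1/2$. Under metric subregularity, and without differentiability or monotonicity, we prove a bound $C(\varrho+\delta^{1/(2-\gamma)})$. Here $\delta$ is the uniform error in the data, $\varrho\le\sqrt{2\delta}$ measures its local oscillation, and $\gamma\in[0,1]$ is a Hölder exponent of the Lagrange multipliers; $\gamma=0$ is always allowed. For problems with smooth expected data, a polyhedral ground set, finitely many solutions and unique multipliers, we characterize the valid exponents for every closed convex cone. The best one is $1$ for polyhedral cones, $2/3$ for a Lorentz cone, and $2^{p-1}/(2^p-1)$ for the cone of $p\times p$ positive semidefinite matrices. For polynomial constraints these exponents hold in the original pseudometric. Without uniqueness of multipliers, $1/2$ cannot be improved for any cone other than the whole space. For square-integrably Lipschitz integrands we obtain the corresponding rates for sample average approximation.

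**Key words.** Stochastic quasi-variational inequality, Hölder stability, Lagrange multiplier, conic error bound, sample average approximation

**AMS Subject Classifications.** 90C15, 90C31, 90C33.

## 1 Introduction

Let $\mathcal Y\subset\mathbb R^m$ be nonempty, compact and convex, and let $\mathcal K$ be a closed convex cone in a finite-dimensional Euclidean space $W$. Let $F$ and $G$ be continuous maps with values in $\mathbb R^m$ and $W$. Given a distribution $Q$ of a random vector $\xi$ and a parameter $x$, the SQVIP asks for $y\in\mathcal Y$ with

$$0\in \mathbb E_Q[F(x,y,\xi)]+\mathcal N_{\Gamma_Q(x,y)}(y),\qquad \Gamma_Q(x,y)=\{z\in\mathcal Y:\mathbb E_Q[G(x,y,z,\xi)]\in\mathcal K\}.\tag{1.1}$$

Its solution set is $S_Q(x)$. We fix a reference pair $(P,x_0)$ and put $S=S_P(x_0)$. When the feasible sets are nonempty and convex, $S$ is the zero set of the natural map

$$\Phi(y)=\Pi_{\Gamma_P(x_0,y)}\big(y-\mathbb E_P[F(x_0,y,\xi)]\big)-y .$$

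The main theorem of Zhang, Xu and Zhang [19, Theorem 4.1] assumes Slater's condition and Lipschitz conditions on the data. If $\Phi$ is metrically regular at each solution, it gives

$$\mathbb D(S_Q(x),S)\le c\,\big(\mathscr D_H(Q,P)+\|x-x_0\|\big)^\beta\tag{1.2}$$

for some $\beta\in(0,1)$, where $\mathscr D_H$ is the pseudometric generated by $F$ and $G$. Their argument yields at best $\beta=1/2$. This paper determines when the square root is necessary and what replaces it otherwise.

The square root is the modulus of continuity of a projection with respect to the Hausdorff distance between convex sets [1, 6]. It still appears in recent work on stochastic variational inequalities with moving feasible sets [5]. Linear bounds are known under metric regularity when the normal cone does not depend on the measure [12].

For smooth optimization problems, second-order conditions give Lipschitz estimates if the cone is polyhedral [15], or if the multipliers are upper Lipschitz [4, Section 4.4], as they are under the strict Robinson condition [7]. Criteria for isolated calmness of smooth variational systems are given in [2, 8], and [8] also treats a Hölderian variant. Between the exponents $1/2$ and $1$, the closest result we know is an example of Bonnans and Shapiro [4, Example 4.54]: a $2\times2$ semidefinite program whose solution moves by the $2/3$ power of the perturbation. We know of no theorem that gives an intermediate exponent for (1.1) or identifies the best one.

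Our approach is to split the perturbation of the constraint into a constant shift and a remainder that vanishes at the point under consideration. The effect of the shift depends on how far the multipliers move. That distance is in turn controlled by the error in the solution, so the estimate improves itself. Our results, all under convexity and Slater's condition, are as follows.

- Under metric subregularity of $\Phi$ we bound $\mathbb D(S_Q(x),S)$ by $C(\varrho+\delta^{1/(2-\gamma)})$ (Theorem 4.1). This contains (1.2) with $\beta=1/2$. The bound holds for the Hausdorff distance if $\Phi$ is a local homeomorphism at each solution.

- Suppose also that the expected data are smooth, $\mathcal Y$ is polyhedral, $S$ is finite and the multipliers are unique. Then the exponent $1/(2-\gamma)$ holds for all problems over $\mathcal K$ *if and only if* single-point polyhedral sections of the polar cone have error bounds of order $\gamma$ (Theorem 4.2). For products of polyhedral, Lorentz and semidefinite cones we compute the best exponent, which always exceeds $1/2$. It holds in (1.2) when $G$ is polynomial in $z$ (Corollary 4.1).

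- Neither uniqueness of the multipliers nor the term $\varrho$ can be dropped. For every $\mathcal K\ne W$ there is a problem with $G$ affine in $z$ and $\Phi(y)=-y$ for which $1/2$ is exact.

- For sample average approximation with square-integrably Lipschitz integrands and finite $S$, the rate $N^{-1/4}$ that follows from (1.2) improves to $N^{-1/(4-2\gamma)}$ (Theorem 5.1). In the smooth case with unique multipliers this is sharp for each nonpolyhedral product cone above.

Three ingredients are borrowed. Bounding a primal error through the multiplier error is an idea from [4, Section 4.4]. The conic error bounds and their extremal example are due to Sturm [16], with extensions by Luo and Sturm [14] and Lourenço [13]. The peeling argument in Section 5 is standard in M-estimation [18].

Section 2 collects the deterministic tools, and Section 3 treats existence. Section 4 contains the stability theorems and Section 5 two applications. Two auxiliary lemmas are proved in the appendix.

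## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean. The polar cone is $\mathcal K^\circ=\{\lambda:\langle\lambda,k\rangle\le0\ \forall k\in\mathcal K\}$. We write $\mathbb D(A,B)=\sup_{a\in A}\operatorname{dist}(a,B)$, and $\mathbb H$ for the Hausdorff distance. A map $h:\mathcal Y\to W$ is $(-\mathcal K)$-*convex* if $\langle\lambda,h(\cdot)\rangle$ is convex for each $\lambda\in\mathcal K^\circ$. Put

$$f(y)=\mathbb E_P[F(x_0,y,\xi)],\qquad g(y,z)=\mathbb E_P[G(x_0,y,z,\xi)],$$

and let $\tilde f,\tilde g$ be the same expectations for $(Q,x)$. Positive constants $c,C$ may change from line to line. They may depend on the reference problem and on constants in the hypotheses, but not on $(Q,x)$.

### 2.2 Error bounds for sections of a cone

We use Hoffman's lemma [9]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining linear inequalities.

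**Definition 2.1** A number $\gamma\in(0,1]$ is a *section exponent* of $\mathcal K$ if the following holds. Whenever a polyhedron $\mathcal P$ meets $\mathcal K^\circ$ in exactly one point $\bar\lambda$, and $U$ is bounded, there is $C$ such that

$$\|\lambda-\bar\lambda\|\le C\operatorname{dist}(\lambda,\mathcal P)^\gamma\qquad\forall\lambda\in\mathcal K^\circ\cap U.$$

Call $\mathcal K$ *standard* if it is a product of a polyhedral cone, $\ell\ge0$ Lorentz cones of dimension at least three, and positive semidefinite cones of orders $p_i\ge2$. For such a cone set

$$d=\ell+\sum_i(p_i-1),\qquad \beta(\mathcal K)=\frac1{2-2^{-d}}=\frac{2^d}{2^{d+1}-1}.$$

**Lemma 2.1** *Let $\mathcal K$ be standard.*

(i) *For each polyhedron $\mathcal P$ meeting $\mathcal K^\circ$ and each bounded $U$, there is $C$ such that*

$$\operatorname{dist}(\lambda,\mathcal K^\circ\cap\mathcal P)\le C\operatorname{dist}(\lambda,\mathcal P)^{2^{-d}}\qquad\forall\lambda\in\mathcal K^\circ\cap U.$$

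(ii) *If $d\ge1$, there are an affine set $\mathcal P$ with $\mathcal K^\circ\cap\mathcal P=\{\bar\lambda\}$, a vector $B$ with $0<\|B\|\le1$, and a bounded family $\zeta_s\in\mathcal K^\circ$, $0<s\le1$, such that*

$$\langle\zeta_s-\bar\lambda,B\rangle=s,\qquad \operatorname{dist}(\zeta_s,\mathcal P)\le Cs^{2^d}.$$

*Hence $2^{-d}$ is the largest section exponent of $\mathcal K$.*

This lemma is essentially known [13, 14, 16]. The appendix proves it in the form stated.

### 2.3 Stability of a deterministic projection problem

Let $h:\mathcal Y\to W$ be continuous and $(-\mathcal K)$-convex, and suppose that for some $\tau>0$

$$\min_{z\in\mathcal Y}\langle\lambda,h(z)\rangle\le-\tau\|\lambda\|\qquad\forall\lambda\in\mathcal K^\circ.\tag{2.1}$$

Projecting a point $a$ onto $\{z\in\mathcal Y:h(z)\in\mathcal K\}$ is a convex program with Lagrangian

$$L(z,\lambda)=\tfrac12\|z-a\|^2+\langle\lambda,h(z)\rangle,\qquad (z,\lambda)\in\mathcal Y\times\mathcal K^\circ.$$

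**Lemma 2.2** (i) *The feasible set is nonempty and $L$ has saddle points $(z,\lambda)$. In each of them $z$ is the projection, and the multiplier satisfies $\|\lambda\|\le\max_{u\in\mathcal Y}\|u-a\|^2/(2\tau)$.*

(ii) *If $(z',\lambda')$ is a saddle point for another such pair $(a',h')$, then*

$$\|z-z'\|^2\le\langle a-a',z-z'\rangle+\langle\lambda',(h'-h)(z)\rangle-\langle\lambda,(h'-h)(z')\rangle.\tag{2.2}$$

**Proof.** Part (i). The dual function $\min_zL(z,\lambda)$ is continuous and is nonnegative at $0$. By (2.1) it is at most $\frac12\max_u\|u-a\|^2-\tau\|\lambda\|$. So it attains its maximum, and all maximizers obey the stated bound. The function $\sup_\lambda L(z,\lambda)$ equals $\frac12\|z-a\|^2$ on the feasible set and $+\infty$ elsewhere. Since $\mathcal Y$ is compact, the minimax theorem gives the remaining claims.

Part (ii). Minimality of $z$ and the identity $\langle\lambda,h(z)\rangle=0$ give

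$$\langle z-a,z'-z\rangle+\langle\lambda,h(z')\rangle\ge0.$$

Add the same inequality with the two problems interchanged. Then use $\langle\lambda,h'(z')\rangle\le0$ and $\langle\lambda',h(z)\rangle\le0$. $\square$

### 2.4 Pseudometric and local oscillation

Let $\Delta=\tilde g-g$ and

$$\delta=\max\Big\{\sup_{\mathcal Y}\|\tilde f-f\|,\ \sup_{\mathcal Y\times\mathcal Y}\|\Delta\|\Big\}.$$

The pseudometric $\mathscr D_H(Q,P)$ of [19] is the largest difference between the $Q$- and $P$-expectations of $F$ or $G$, over $y,z\in\mathcal Y$ and $x$ in a compact set containing $x_0$. Thus $\delta=\mathscr D_H(Q,P)$ when there is no parameter. Suppose, as in [19], that $F$ and $G$ are Lipschitz in $x$ with a modulus whose expectation is bounded over the measures considered. Then the triangle inequality gives

$$\delta\le\mathscr D_H(Q,P)+C\|x-x_0\|.\tag{2.3}$$

We also measure the oscillation of $\Delta$ near the solution set:

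$$\omega(t)=\sup\{\|\Delta(y,z)-\Delta(y,y)\|:\ y,z\in\mathcal Y,\ \operatorname{dist}(y,S)\le t,\ \|z-y\|\le t\},$$

$$\varrho=\inf\{\rho>0:\ \omega(t)\le\rho^{1/2}t^{3/2}\ \text{ for all }t\ge\rho\}.$$

It follows that

$$\omega(t)\le2\delta\quad(t\ge0),\qquad \omega(t)\le\varrho^{1/2}t^{3/2}\quad(t>\varrho).\tag{2.4}$$

The Lipschitz modulus of $\Delta$ would be a simpler quantity. However, it need not tend to zero under sampling, even for convex Lipschitz integrands [17], whereas $\varrho$ does (Section 5.1).

**Lemma 2.3** *Let $\delta\le1$.*

(i) *$\varrho\le\sqrt{2\delta}$, and $\varrho$ is at most any common Lipschitz constant of the maps $\Delta(y,\cdot)$ on $\mathcal Y$.*

(ii) *If $G$ is a polynomial of bounded degree in $z$, then $\varrho\le C\delta$.*

(iii) *Let $s\ge2$ be an integer. If all $g(y,\cdot)$ and $\tilde g(y,\cdot)$ are $C^s$ near $\mathcal Y$, with $s$-th derivatives bounded on $\mathcal Y$ by a common constant, then $\varrho\le C\delta^{1-1/s}$.*

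The proof is in the appendix.

## 3 Existence of solutions to the perturbed SQVIP

**Assumption 3.1** *Each map $G(x,y,\cdot,\xi)$ is $(-\mathcal K)$-convex. For the pairs $(Q,x)$ considered, including $(P,x_0)$, the expectations are finite and continuous in $(y,z)$.*

**Assumption 3.2** *$0\in\operatorname{int}(g(y,\mathcal Y)-\mathcal K)$ for every $y\in\mathcal Y$.*

These convexity and Slater conditions are the ones used in [19]. By separation, Assumption 3.2 says that $\min_z\langle\lambda,g(y,z)\rangle<0$ for all $y\in\mathcal Y$ and all nonzero $\lambda\in\mathcal K^\circ$. By compactness there is $\tau\in(0,1]$ such that this minimum is at most $-2\tau\|\lambda\|$.

Hence (2.1) holds for every continuous $(-\mathcal K)$-convex $h$ within uniform distance $\tau$ of some $g(y,\cdot)$. By Lemma 2.2, all multipliers that occur below when $\delta\le\tau$ have norm at most

$$M=\big(\operatorname{diam}\mathcal Y+\max_{\mathcal Y}\|f\|+\tau\big)^2/(2\tau).$$

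Define

$$T(y)=y+\Phi(y),\qquad \tilde T(y)=\Pi_{\Gamma_Q(x,y)}(y-\tilde f(y)).$$

Their fixed points in $\mathcal Y$ form $S$ and $S_Q(x)$ respectively. An isolated point $\bar y$ of $S$ is *essential* if $y\mapsto y-T(\Pi_{\mathcal Y}y)$ has nonzero Brouwer degree on small balls around $\bar y$.

A solution is essential if $\Phi$ is defined, continuous and injective on a neighborhood of it in $\mathbb R^m$, as in [19, Theorem 4.1(iii)]. Indeed, $-\Phi$ then has local degree $\pm1$ [11]. Any zero of the homotopy $y-T((1-s)y+s\Pi_{\mathcal Y}y)$, $0\le s\le1$, lies in $\mathcal Y$. It is therefore a zero of $\Phi$ and equals $\bar y$.

**Theorem 3.1** *Let Assumptions 3.1 and 3.2 hold and $\delta\le\tau$. Then $S$ and $S_Q(x)$ are nonempty and compact. If every point of $S$ is essential and $\delta$ is small enough, then $\mathbb H(S_Q(x),S)=\mathbb D(S_Q(x),S)$.*

**Proof.** Inequality (2.2) implies

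$$\|z-z'\|\le\|a-a'\|+\big(2M\sup_{\mathcal Y}\|h-h'\|\big)^{1/2}.$$

Therefore $T$ and $\tilde T$ are continuous self-maps of $\mathcal Y$, and $\sup\|\tilde T-T\|\le\delta+\sqrt{2M\delta}$. Brouwer's theorem gives the first claim.

If all solutions are essential, $S$ is finite. Surround each by a ball whose radius is less than half the distance between any two solutions. For small $\delta$, the map $y-\tilde T(\Pi_{\mathcal Y}y)$ has nonzero degree on each ball. So each ball contains a point of $S_Q(x)$, and the point of $S$ nearest to it is the center. Hence $\mathbb D(S,S_Q(x))\le\mathbb D(S_Q(x),S)$. $\square$

## 4 Stability of the SQVIP

Assumptions 3.1 and 3.2 hold throughout this section.

### 4.1 The general estimate

For $y\in\mathcal Y$ and $\|b\|\le\tau$, let $z(y,b)$ be the projection of $y-f(y)$ onto $\{z\in\mathcal Y:g(y,z)+b\in\mathcal K\}$. Let $\Lambda(y,b)$ be its set of multipliers. For $\bar y\in S$ and $t\ge0$ define

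$$\Lambda_t(\bar y)=\bigcup\big\{\Lambda(y,b):\ \|y-\bar y\|\le t,\ \|z(y,b)-\bar y\|\le t,\ \|b\|\le\min(t,\tau)\big\},$$

$$\mu(t)=\sup_{\bar y\in S}\operatorname{diam}\Lambda_t(\bar y).$$

The function $\mu$ depends only on the reference problem. It is nondecreasing and at most $2M$. Limits of saddle points are saddle points, so compactness gives $\mu(t)\to\mu(0)$ as $t\downarrow0$.

We say that *the multipliers are unique* if $\mu(0)=0$, that is, if $\Lambda(\bar y,0)$ is a singleton for each $\bar y\in S$. A number $\gamma\in[0,1]$ is a *multiplier exponent* if $\mu(t)\le Ct^\gamma$ for all $t>0$. Zero is always a multiplier exponent.

**Assumption 4.1** *There is $\kappa>0$ with $\operatorname{dist}(y,S)\le\kappa\|\Phi(y)\|$ for all $y\in\mathcal Y$.*

By compactness, this is equivalent to metric subregularity of $\Phi|_{\mathcal Y}$ at each solution. It follows from the metric regularity assumed in [19].

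**Proposition 4.1** *Let $\delta\le\tau$ and $y\in\mathcal Y$. Put $b=\Delta(y,y)$, $z_0=z(y,0)$, $z_1=z(y,b)$ and $\tilde z=\tilde T(y)$. Then*

$$\|z_1-z_0\|^2\le\delta\,\|\lambda_1-\lambda_0\|\qquad\forall\lambda_0\in\Lambda(y,0),\ \lambda_1\in\Lambda(y,b),\tag{4.1}$$

*and, whenever $t\ge\max\{\operatorname{dist}(y,S),\|z_1-y\|,\|\tilde z-y\|\}$,*

$$\|\tilde z-z_1\|\le\delta+\sqrt{2M\omega(t)}.\tag{4.2}$$

**Proof.** For (4.1), apply (2.2) with $a=a'$, $h=g(y,\cdot)$ and $h'=h+b$. The right-hand side is $\langle\lambda_1-\lambda_0,b\rangle$.

For (4.2), take $h=g(y,\cdot)+b$ and $h'=\tilde g(y,\cdot)$, with $a=y-f(y)$ and $a'=y-\tilde f(y)$. Then $h'-h=\Delta(y,\cdot)-\Delta(y,y)$ has norm at most $\omega(t)$ at both $z_1$ and $\tilde z$. So (2.2) gives $\|\tilde z-z_1\|^2\le\delta\|\tilde z-z_1\|+2M\omega(t)$. $\square$

**Theorem 4.1** *Let Assumptions 3.1 and 3.2 hold and $\delta\le\tau$.*

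(i) *There is a constant $C_0$ such that every $y\in S_Q(x)$ satisfies*

$$\|\Phi(y)\|\le\delta+\sqrt{2M\omega(t)}+\sqrt{\delta\mu(t)},\qquad t=\operatorname{dist}(y,S)+C_0\sqrt\delta .$$

(ii) *If Assumption 4.1 holds and $\gamma$ is a multiplier exponent, then*

$$\mathbb D(S_Q(x),S)\le C\big(\varrho+\delta^{1/(2-\gamma)}\big).\tag{4.3}$$

(iii) *If Assumption 4.1 holds, then along any sequence of perturbations with $\delta\to0$ and $\varrho=o(\sqrt\delta)$,*

$$\mathbb D(S_Q(x),S)\le\big(\kappa\sqrt{\mu(0)}+o(1)\big)\sqrt\delta .$$

(iv) *If every solution is essential, then (ii) and (iii) hold with $\mathbb H$ in place of $\mathbb D$ for small $\delta$.*

**Proof.** We may assume $\delta>0$. Let $y\in S_Q(x)$, let $\bar y$ be a nearest point of $S$, and put $r=\|y-\bar y\|$. In Proposition 4.1 we have $\tilde z=y$. Set

$$e=\|y-z_1\|+\|z_1-z_0\|,$$

so that $\|\Phi(y)\|\le e$. Since $\omega\le2\delta$ and the multipliers are bounded by $M$, the proposition gives $e+\delta\le C_0\sqrt\delta$.

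If $t\ge r+e+\delta$, both $\Lambda(y,0)$ and $\Lambda(y,b)$ are contained in $\Lambda_t(\bar y)$. Hence

$$e\le\delta+\sqrt{2M\omega(t)}+\sqrt{\delta\mu(t)}\qquad\text{for all }t\ge r+e+\delta.\tag{4.4}$$

This proves (i).

Part (ii). Take $t=r+e+\delta+\varrho$. Assumption 4.1 gives $r\le\kappa e$. By (4.4) and (2.4),

$$t\le C\big(\delta+\varrho+\varrho^{1/4}t^{3/4}+\delta^{1/2}t^{\gamma/2}\big).\tag{4.5}$$

One of the four terms in parentheses is at least $t/(4C)$. In the four cases, $t$ is at most a constant times $\delta$, $\varrho$, $\varrho$ and $\delta^{1/(2-\gamma)}$ respectively. Since $r\le t$ and $\delta\le1$, (4.3) follows.

Part (iii). The same $t$ is $O(\sqrt\delta)$, uniformly in $y\in S_Q(x)$. Thus $\omega(t)\le\varrho^{1/2}t^{3/2}=o(\delta)$ and $\mu(t)\le\mu(0)+o(1)$. Insert these bounds in (4.4) and use $r\le\kappa e$.

Part (iv) follows from Theorem 3.1. $\square$

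**Remark 4.1** The right-hand side in (i) is always $O(\sqrt\delta)$, which is the estimate behind [19, Theorem 4.1(i)]. Taking $\gamma=0$ in (ii), and using Lemma 2.3(i) and (2.3), gives (1.2) with $\beta=1/2$.

The proof uses Assumption 4.1 only at the perturbed solution. So if subregularity holds just at one isolated solution $\bar y$, the estimates hold for the perturbed solutions near $\bar y$, with $S$ replaced by $\{\bar y\}$. This covers [19, Theorem 4.1(iii)], and the degree argument shows in addition that such perturbed solutions exist.

### 4.2 The best exponent for a given cone

**Assumption 4.2** *The set $S$ is finite. Near each $\bar y\in S$, the set $\mathcal Y$ coincides with a polyhedron and $f$ is Lipschitz. Near $(\bar y,\bar y)$, the map $g$ is differentiable in $z$, and $g$ and $\nabla_zg$ are Lipschitz.*

This assumption concerns only the expectations at $(P,x_0)$. The integrands and the perturbed problems may be nonsmooth.

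**Proposition 4.2** *Suppose that the multipliers are unique.*

(i) *If $\mathcal Y,\mathcal K,f,g$ are semialgebraic, there is a positive multiplier exponent.*

(ii) *Under Assumption 4.2, every section exponent of $\mathcal K$ is a multiplier exponent.*

**Proof.** Part (i). By the Tarski–Seidenberg theorem, $\mu$ is semialgebraic. A semialgebraic function of one variable that tends to zero at $0^+$ is $O(t^\gamma)$ for some $\gamma>0$ [3].

Part (ii). For $\bar y\in S$ define the polyhedron

$$\mathcal P(\bar y)=\big\{\lambda:\ -f(\bar y)-\nabla_zg(\bar y,\bar y)^*\lambda\in\mathcal N_{\mathcal Y}(\bar y),\ \ \langle\lambda,g(\bar y,\bar y)\rangle=0\big\}.$$

Then $\Lambda(\bar y,0)=\mathcal K^\circ\cap\mathcal P(\bar y)$. Let $t$ be small and $\lambda\in\Lambda_t(\bar y)$, with associated $y$, $b$ and $z=z(y,b)$. Local polyhedrality gives $\mathcal N_{\mathcal Y}(z)\subset\mathcal N_{\mathcal Y}(\bar y)$. Therefore

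$$y-z-f(y)-\nabla_zg(y,z)^*\lambda\in\mathcal N_{\mathcal Y}(\bar y),\qquad\langle\lambda,g(y,z)+b\rangle=0.$$

Since $\|\lambda\|\le M$, the constraints defining $\mathcal P(\bar y)$ are violated by at most $Ct$. Hoffman's lemma gives

$$\operatorname{dist}(\lambda,\mathcal P(\bar y))\le Ct\qquad\forall\lambda\in\Lambda_t(\bar y).\tag{4.6}$$

Uniqueness has not been used so far. With uniqueness, Definition 2.1 gives $\operatorname{diam}\Lambda_t(\bar y)\le Ct^\gamma$ for small $t$. As $S$ is finite and $\mu$ is bounded, the claim follows. $\square$

In particular, for semialgebraic problems with unique multipliers, (4.3) holds with an exponent above $1/2$ even when $g$ is nonsmooth and $S$ is infinite.

Let $\mathscr C(\mathcal K)$ be the class of problems with cone $\mathcal K$ that satisfy Assumptions 3.1, 3.2, 4.1 and 4.2. To prove converse statements we realize polyhedral sections as multiplier sets. Let

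$$\mathcal P=\{\lambda:A^*\lambda\ge a\},\qquad A:\mathbb R^m\to W\text{ linear},$$

be a polyhedron for which $\mathcal K^\circ\cap\mathcal P$ is nonempty and bounded. Its *model problem* is

$$\mathcal Y=[0,1]^m,\qquad F=y-a,\qquad G=Az+\xi,\qquad \|\xi\|\le1,\quad\mathbb E_P[\xi]=0.\tag{4.7}$$

Slater's condition holds. Otherwise some nonzero $\lambda\in\mathcal K^\circ$ would satisfy $A^*\lambda\ge0$ and be a recession direction of $\mathcal K^\circ\cap\mathcal P$.

With $b=\mathbb E_Q[\xi]$ we have $\delta=\mathscr D_H(Q,P)=\|b\|$ and $\varrho=0$. For small $b$ the only solution is the projection $z_b$ of $a$ onto $\{z\in\mathcal Y:Az+b\in\mathcal K\}$. Its multipliers $\lambda_b$ maximize $\langle\lambda,b\rangle-D(\lambda)$ over $\mathcal K^\circ$, where

$$D(\lambda)=\max_{z\in\mathcal Y}\Big\{\langle a-A^*\lambda,z\rangle-\tfrac12\|z\|^2\Big\},\qquad z_b=\Pi_{\mathcal Y}(a-A^*\lambda_b).$$

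The function $D$ is nonnegative and vanishes exactly on $\mathcal P$. So $S=\{0\}$, $\Phi(y)=-y$ and $\Lambda(0,0)=\mathcal K^\circ\cap\mathcal P$. The problem belongs to $\mathscr C(\mathcal K)$.

For small $b$ we have $\|z_b\|<1$, and hence $z_b=(a-A^*\lambda_b)_+$. Together with $D(\lambda)\le\frac12\|(a-A^*\lambda)_+\|^2$ and Hoffman's lemma, this gives

$$D(\lambda)\le C\operatorname{dist}(\lambda,\mathcal P)^2,\qquad D(\lambda_b)=\tfrac12\|z_b\|^2,\qquad\operatorname{dist}(\lambda_b,\mathcal P)\le C\|z_b\|.\tag{4.8}$$

**Theorem 4.2** *Let $\mathcal K$ be any closed convex cone.*

(i) *For $\gamma\in(0,1]$ and $\beta=1/(2-\gamma)$, the following are equivalent.*

- (a) *$\gamma$ is a section exponent of $\mathcal K$.*
- (b) *Each problem in $\mathscr C(\mathcal K)$ with unique multipliers satisfies $\mathbb D(S_Q(x),S)\le C(\varrho+\delta^\beta)$ for small $\delta$.*
- (c) *Each model problem with a unique multiplier satisfies $\|z_b\|\le C\|b\|^\beta$ for small $b$.*

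(ii) *If $\mathcal K$ is standard and $d\ge1$, there are a model problem with a unique multiplier and a vector $B$ with $0<\|B\|\le1$ such that $\|z_{tB}\|\ge c\,t^{\beta(\mathcal K)}$ for all small $t>0$.*

(iii) *If $\mathcal K\ne W$, there is a problem in $\mathscr C(\mathcal K)$ with $G$ affine in $z$, $\Phi(y)=-y$, $\mu(0)=1$ and $\varrho=0$, together with a unit vector $E$, such that*

$$\mathbb D(S_Q,S)\ge\sqrt{\mathscr D_H(Q,P)}$$

*whenever $\mathbb E_Q[\xi]$ is a small positive multiple of $E$. Thus uniqueness cannot be omitted from (b), and the constant in Theorem 4.1(iii) is attained.*

**Proof.** Part (i). Proposition 4.2(ii) and Theorem 4.1 show that (a) implies (b). Statement (c) is a special case of (b).

Assume (c), and let $\mathcal K^\circ\cap\mathcal P=\{\bar\lambda\}$. In the model problem of $\mathcal P$ put

$$v(b)=\max_{\lambda\in\mathcal K^\circ}\{\langle\lambda-\bar\lambda,b\rangle-D(\lambda)\}.$$

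The maximum is attained at $\lambda_b$, so

$$0\le v(b)\le\|b\|\,\|\lambda_b-\bar\lambda\|.\tag{4.9}$$

Since $\mu(t)\to0$, we have $\lambda_b\to\bar\lambda$ and therefore $v(b)=o(\|b\|)$. Using $\lambda_b$ as a trial point for $v(b/2)$, and then (4.8) and (c), gives

$$v(b)-2v(b/2)\le D(\lambda_b)\le C\|b\|^{2\beta}.$$

Apply this to $2^{-j}b$, multiply by $2^j$ and sum over $j\ge0$. Because $2^jv(2^{-j}b)\to0$ and $2\beta>1$, we obtain $v(b)\le C\|b\|^{2\beta}$ for small $b$.

Now let $\lambda\in\mathcal K^\circ$, with $\epsilon=\operatorname{dist}(\lambda,\mathcal P)$ small and positive. Choose $b$ of length $\epsilon^{1/\beta}$ in the direction of $\lambda-\bar\lambda$. Then

$$\epsilon^{1/\beta}\|\lambda-\bar\lambda\|\le D(\lambda)+v(b)\le C\epsilon^2 .$$

Hence $\|\lambda-\bar\lambda\|\le C\epsilon^{2-1/\beta}=C\epsilon^\gamma$. On a bounded set this inequality is trivial when $\epsilon$ is not small. This proves (a).

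Part (ii). Put $\gamma=2^{-d}$, and take $\mathcal P$, $B$ and $\zeta_s$ from Lemma 2.1(ii). By (4.8), (4.9) and Lemma 2.1(i), the model problem of $\mathcal P$ satisfies

$$ts-C_1s^{2/\gamma}\le\langle\zeta_s-\bar\lambda,tB\rangle-D(\zeta_s)\le v(tB)\le Ct\,\|z_{tB}\|^\gamma$$

for some $C_1>0$. For $s=(t/(2C_1))^{\gamma/(2-\gamma)}$ the left-hand side equals $ts/2$. Thus $\|z_{tB}\|\ge c\,s^{1/\gamma}\ge c\,t^{1/(2-\gamma)}$.

Part (iii). Choose a unit vector $E\in\mathcal K^\circ$, and write the segment $[0,E]$ as $\{\lambda:A^*\lambda\ge a\}$. Then $a\le0$ and $A^*E\ge a$. Add one coordinate to its model problem, writing $y=(y_0,y')$ and $z=(z_0,z')$:

$$\mathcal Y=[-1,1]\times[0,1]^m,\qquad F=(y_0,\ y'-a),\qquad G=Az'-y_0z_0E+\xi .$$

Slater's condition follows from that of the model problem by taking $z_0=0$. The point to be projected is always $(0,a)$.

Under $P$, the pair $(z,\lambda)=(0,0)$ is a saddle point for every $y$. So $\Phi(y)=-y$ and $S=\{0\}$. Moreover $\Lambda(0,0)=[0,E]$, which gives $\mu(0)=1$. The perturbation $\Delta$ is constant, so $\varrho=0$.

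Let $\mathbb E_Q[\xi]=s^2E$ with $s>0$ small, and put $y=(s,0)$. We check that $(z,\lambda)=(y,E)$ is a saddle point of the perturbed projection problem at $y$. The constraint value is $-s^2E+s^2E=0$. The derivative of the Lagrangian in $z_0$ is $s-s=0$. Its gradient in $z'$ is $A^*E-a\ge0$, as required at $z'=0$. Thus $(s,0)\in S_Q$, while $\mathscr D_H(Q,P)=s^2$. $\square$

Combining Theorem 4.2 with Lemmas 2.1 and 2.3 gives an improvement of (1.2) in its own pseudometric.

**Corollary 4.1** *Let $\mathcal K$ be standard. Consider a problem in $\mathscr C(\mathcal K)$ with unique multipliers, and suppose (2.3) holds. Then (1.2) holds for small perturbations with*

- *$\beta=\beta(\mathcal K)$, if $G$ is a polynomial of bounded degree in $z$;*
- *$\beta=\min\{\beta(\mathcal K),1-1/s\}$, under the hypothesis of Lemma 2.3(iii).*

*If $d\ge1$ and $s\ge3$, the second exponent also equals $\beta(\mathcal K)$. The exponent $\beta(\mathcal K)$ cannot be increased. If all solutions are essential, the bounds hold for the Hausdorff distance.*

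For $d\ge1$, sharpness is Theorem 4.2(ii). For $d=0$, no exponent above $1$ is possible, as one sees by adding an unconstrained coordinate and shifting $F$ in it. The values are:

| Cone | Best exponent $\beta(\mathcal K)$ |
|---|---|
| polyhedral | $1$ |
| one Lorentz cone | $2/3$ |
| $\ell$ Lorentz cones | $2^\ell/(2^{\ell+1}-1)$ |
| $p\times p$ positive semidefinite matrices | $2^{p-1}/(2^p-1)$ |

Some cones admit no exponent above $1/2$, even with unique multipliers. Let $\mathcal K^\circ$ be the exponential cone $\operatorname{cl}\{(u,v,w):v>0,\ w\ge ve^{u/v}\}$, whose error bounds are studied in [10]. The line $\{u=-1,\ w=0\}$ meets it only at $(-1,0,0)$. The points $(-1,v,ve^{-1/v})$ show that there is no section exponent, so Theorem 4.2(i) excludes every $\beta>1/2$.

The following example shows that $\varrho$ cannot be removed from (4.3), and that the exponent $1-1/s$ is exact.

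**Example 4.1** Fix an integer $s\ge2$. Let $\mathcal K=\mathbb R_-$, $\mathcal Y=[-1,1]^2$ and

$$F=(y_1,\ y_2+1),\qquad G=z_1^2-z_2+\xi^s\sin(z_1/\xi),\qquad\xi\in[0,1],$$

where the last term is $0$ at $\xi=0$. This function is convex in $z$ and has bounded $s$-th derivatives. Let $P$ be the point mass at $0$. Then $S=\{0\}$, $\Phi(y)=-y$, the unique multiplier is $1$, and $\gamma=1$ is a multiplier exponent.

For the point mass at a small $\xi>0$ we have $\delta=\xi^s$ and $\varrho\le\xi^{s-1}$. The perturbed solution and its multiplier satisfy

$$(1+2\lambda)y_1=-\lambda\xi^{s-1}\cos(y_1/\xi),\qquad\lambda=1+y_2\to1 .$$

Hence $|y_1|\le\xi/2$, and consequently $|y_1|\ge c\,\xi^{s-1}\ge c\max\{\varrho,\delta^{1-1/s}\}$.

## 5 Applications

### 5.1 Sample average approximation

Let $P_N$ be the empirical measure of $N$ independent samples from $P$, and let $x=x_0$. Probabilities are outer probabilities where necessary.

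**Theorem 5.1** *Let Assumptions 3.1, 3.2 and 4.1 hold, let $S$ be finite, and let $\gamma$ be a multiplier exponent. Suppose that $F(x_0,\cdot,\xi)$ and $G(x_0,\cdot,\cdot,\xi)$ are Lipschitz with modulus $L(\xi)$. Suppose also that $L$, and the values of these maps at one point, are square integrable. Then*

$$\mathbb D(S_{P_N}(x_0),S)=O_p\big(N^{-1/(4-2\gamma)}\big).$$

*In particular, the rate is $N^{-\beta(\mathcal K)/2}$ if $\mathcal K$ is standard, Assumption 4.2 holds and the multipliers are unique. For every standard cone with $d\ge1$, this rate cannot be improved.*

**Proof.** We use the following consequence of [18, Example 19.7 and Corollary 19.35]. Let $h_u(\xi)$ be $L(\xi)$-Lipschitz in $u\in U\subset\mathbb R^k$, with $U$ bounded. Then

$$\mathbb E\sup_{u,u'\in U}\big|(\mathbb E_{P_N}-\mathbb E_P)[h_u-h_{u'}]\big|\le C_k\operatorname{diam}(U)\,(\mathbb E_P[L^2])^{1/2}N^{-1/2}.$$

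Applied componentwise on the whole domain, it gives $\delta=O_p(N^{-1/2})$. Applied on the intersection of $\mathcal Y\times\mathcal Y$ with the ball of radius $3t$ around each of the finitely many points $(\bar y,\bar y)$, it gives $\mathbb E\,\omega(t)\le CtN^{-1/2}$.

If $\omega(2^{j+1}\rho)\le2^{3j/2}\rho^2$ for every $j\ge0$, then $\varrho\le\rho$ by monotonicity of $\omega$. Markov's inequality therefore gives

$$\operatorname{Prob}(\varrho>\rho)\le\sum_{j\ge0}\frac{C\,2^{j+1}\rho N^{-1/2}}{2^{3j/2}\rho^2}\le\frac{C}{\rho\sqrt N}.$$

Thus $\varrho=O_p(N^{-1/2})$, and (4.3) gives the upper bound.

For sharpness, take the problem in Theorem 4.2(ii) and let $\xi=\pm B$ with equal probabilities. The sample mean is $t_NB$. By the central limit theorem, $t_N\in[N^{-1/2},2N^{-1/2}]$ with probability tending to a positive limit. On that event the error is at least $cN^{-\beta(\mathcal K)/2}$. $\square$

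The resulting rates are $N^{-1/2}$ for polyhedral cones, $N^{-1/3}$ for a Lorentz cone and $N^{-2/7}$ for a $3\times3$ semidefinite constraint. With $\xi=\pm E$, the problem in Theorem 4.2(iii) shows that $N^{-1/4}$ can occur when the multipliers are not unique.

### 5.2 Strongly monotone problems with semidefinite constraints

The counterexample in Theorem 4.2(iii) uses the dependence of the constraint on $y$. If there is no such dependence and $f$ is strongly monotone, uniqueness of multipliers is unnecessary.

**Theorem 5.2** *Let Assumptions 3.1, 3.2 and 4.2 hold, and let $\mathcal K$ be standard. Suppose that $G$ does not depend on $y$, and that $f$ is Lipschitz and strongly monotone on $\mathcal Y$. Then $S=\{\bar y\}$ and, for small $\delta$,*

$$\mathbb H(S_Q(x),S)\le C\big(\varrho+\delta^{\beta(\mathcal K)}\big).$$

**Proof.** Strong monotonicity makes the solution unique. Apply Proposition 4.1 at $y=\bar y$, where $z_0=\bar y$, and put

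$$t=\|\tilde z-z_1\|+\|z_1-\bar y\|+\delta+\varrho=O(\sqrt\delta).$$

By (4.6) and Lemma 2.1(i), each $\lambda_1\in\Lambda(\bar y,b)$ lies within $Ct^\gamma$ of $\Lambda(\bar y,0)$, where $\gamma=2^{-d}$. Choose $\lambda_0$ in (4.1) nearest to $\lambda_1$. Then (4.1), (4.2) and (2.4) give (4.5). Hence

$$\|\tilde z-\bar y\|\le t\le C\big(\varrho+\delta^{\beta(\mathcal K)}\big).$$

Let $y\in S_Q(x)$. Both $y$ and $\tilde z$ lie in the same perturbed feasible set, so

$$\langle\tilde f(y),\tilde z-y\rangle\ge0,\qquad\langle\tilde z-\bar y+\tilde f(\bar y),y-\tilde z\rangle\ge0.$$

Let $\theta$ and $L_f$ be the monotonicity and Lipschitz constants of $f$. Adding the two inequalities gives

$$\theta\|y-\tilde z\|^2\le\langle f(y)-f(\tilde z),y-\tilde z\rangle\le\big(2\delta+(1+L_f)\|\tilde z-\bar y\|\big)\|y-\tilde z\|.$$

The triangle inequality and the nonemptiness of $S_Q(x)$ finish the proof. $\square$

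The semidefinite model of [19, Section 5.1] has blocks of orders $p+1$ and $p$, and its constraints are quadratic in the decision variable. Suppose that $\mathcal Y$ is a polytope, that Slater's condition and (2.3) hold, and that the expected objective is strongly convex with Lipschitz gradient. Then Theorem 5.2 and Lemma 2.3(ii) give the exponent $2^{2p-1}/(2^{2p}-1)$. The corresponding exponent in [19, Theorem 5.1(ii)] is at most $1/2$.

## Appendix

**Proof of Lemma 2.1.** After replacing $\lambda$ by $-\lambda$, we may work with the standard cone

$$\mathcal C=-\mathcal K^\circ=\mathcal C_0\times\mathcal C_1\subset W_0\times W_1.$$

Here $\mathcal C_0$ is polyhedral, and $\mathcal C_1$ is the self-dual product of the Lorentz and semidefinite factors.

Part (i). We use induction on $d$, following the facial reduction argument of [13, 16]. By Hoffman's lemma, for $\lambda\in\mathcal C$ we may replace $\mathcal P$ by $\mathcal P\cap(\mathcal C_0\times W_1)$. This settles $d=0$. Let $d\ge1$ and $\lambda\in\mathcal C\cap U$. Put $\pi=\Pi_{\mathcal P}\lambda$ and $\epsilon=\|\lambda-\pi\|$, which is bounded.

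Suppose first that some $\hat\lambda\in\mathcal P$ has its component $\hat\lambda_1$ at the center of a closed ball of radius $\eta>0$ contained in $\mathcal C_1$. The point $(\eta\pi+\epsilon\hat\lambda)/(\eta+\epsilon)$ lies in $\mathcal P$. It also lies in $\mathcal C$, because $\epsilon\hat\lambda_1+\eta(\pi_1-\lambda_1)\in\mathcal C_1$. Its distance from $\lambda$ is $O(\epsilon)$, which suffices.

Otherwise, separation gives a nonzero $\sigma\in\mathcal C_1$ with $\langle\sigma,u_1\rangle\le0$ for all $u\in\mathcal P$. Then $\langle\sigma,\lambda_1\rangle=O(\epsilon)$. The face

$$\mathcal C'=\mathcal C_0\times(\mathcal C_1\cap\sigma^\perp)$$

satisfies $\mathcal C'\cap\mathcal P=\mathcal C\cap\mathcal P$. We show block by block that $\operatorname{dist}(\lambda,\mathcal C')=O(\sqrt\epsilon)$. Blocks in which $\sigma$ vanishes are unchanged.

- In a semidefinite block where $\sigma$ has rank $k\ge1$, use an eigenbasis of $\sigma$. The corresponding $k$ diagonal entries of $\lambda$ are $O(\epsilon)$. Hence all entries in those rows and columns are $O(\sqrt\epsilon)$. Setting them to zero gives a point of the face.

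- In a Lorentz block where $\sigma$ is interior, the block of $\lambda$ is $O(\epsilon)$.

- In a Lorentz block where $\sigma$ is a positive multiple of $(1,-n)$ with $\|n\|=1$, the block $(t,\nu)$ of $\lambda$ satisfies $t-\langle n,\nu\rangle=O(\epsilon)$. Then $\|\nu-\langle n,\nu\rangle n\|^2\le t^2-\langle n,\nu\rangle^2=O(\epsilon)$. So the block is within $O(\sqrt\epsilon)$ of $t(1,n)$.

The cone $\mathcal C'$ is isometric to a standard cone in $W'=W_0\times\operatorname{span}(\mathcal C_1\cap\sigma^\perp)$, with parameter at most $d-1$. By Hoffman's lemma, $\Pi_{\mathcal C'}\lambda$ is within $O(\sqrt\epsilon)$ of $\mathcal P\cap W'$. The induction hypothesis in $W'$ now gives $\operatorname{dist}(\lambda,\mathcal C\cap\mathcal P)=O(\epsilon^{2^{-d}})$.

Part (ii). We chain Sturm's example across the blocks. Require the component in $W_0$ to vanish. In a semidefinite block $X=(X_{ij})_{0\le i,j<p}$, require $X_{00}=1$ and form the $p-1$ pairs $(u,w)=(X_{0j},X_{jj})$, $j\ge1$. In a Lorentz block $(t,\nu)$, require $t+\nu_1=1$ and form the pair $(u,w)=(\nu_2,\,t-\nu_1)$.

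Number all the pairs $(u_i,w_i)$, $i=1,\dots,d$. Under these normalizations, membership in $\mathcal C$ implies $w_i\ge u_i^2$. Conversely, any values of the $u_i$ are attained by a point of $\mathcal C$ with $w_i=u_i^2$ for all $i$. To see this, take rank-one semidefinite blocks, and take $\nu_j=0$ for $j>2$ in the Lorentz blocks.

Define $\mathcal P$ by the normalizations and the equations

$$w_i=u_{i+1}\quad(i<d),\qquad w_d=0.$$

On $\mathcal C\cap\mathcal P$, backward induction gives $w_i=u_i=0$ for all $i$. This determines every block, so the intersection is a single point $\bar\lambda$.

Let $\zeta_s$ be the point constructed above with $u_i=s^{2^{i-1}}$ and $w_i=u_i^2$. It violates only the equation $w_d=0$, and does so by $s^{2^d}$. Finally, let $B$ represent the linear functional $u_1$. $\square$

**Proof of Lemma 2.3.** Part (i). If $\rho\ge\sqrt{2\delta}$ and $t\ge\rho$, then $\omega(t)\le2\delta\le\rho^{1/2}t^{3/2}$. If $\rho>0$ is a common Lipschitz constant and $t\ge\rho$, then $\omega(t)\le\rho t\le\rho^{1/2}t^{3/2}$.

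Part (ii). The restrictions to $\mathcal Y$ of polynomials of bounded degree form a finite-dimensional space. On this space the Lipschitz seminorm is at most a constant times the supremum norm. Now apply (i).

Part (iii). Assume $\delta>0$, fix $y,z\in\mathcal Y$, and put $\eta=\delta^{1/s}\le1$. Let $q$ be the Taylor polynomial of degree $s-1$, at $u=z$, of the map

$$u\mapsto\Delta\big(y,z+\eta(u-z)\big).$$

For $u\in\mathcal Y$ the point $z+\eta(u-z)$ lies in $\mathcal Y$. Hence $\sup_{\mathcal Y}\|q\|\le\delta+C\eta^s\le C\delta$. As in (ii), $q$ is $C\delta$-Lipschitz on $\mathcal Y$. Differentiating at $z$ in the direction $u-z$ gives

$$\|\nabla_z\Delta(y,z)(u-z)\|\le C\delta\,\eta^{-1}\|u-z\|\qquad\forall u\in\mathcal Y.$$

Integration along segments shows that $\Delta(y,\cdot)$ is $C\delta^{1-1/s}$-Lipschitz on $\mathcal Y$, and (i) applies. $\square$
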